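# The Worst Case of a Simple Alternating Direction Method on Murty-Type Linear Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Pu's alternating direction method was tested on a linear variational inequality over the unit simplex of $\mathbf R^n$ with Murty's matrix, which has 1 on the diagonal, 2 above it and 0 below it. We allow entries to be exchanged with their mirror images in the diagonal. This preserves the symmetric part of the matrix and the uniqueness of the solution. Fix the relaxation factor, and take the proximal parameter to be a fixed multiple, larger than one, of Pu's threshold. We prove that the worst-case number of iterations needed to move from the origin to within distance $10^{-5}$ of the solution is $((1+o(1))n)^{n/2}$. For Murty's matrix itself the number is polynomial in $n$. The proof also shows that the least singular value attainable by a skew-symmetric matrix of even order $n$ with off-diagonal entries $\pm1$ is $((1+o(1))n)^{-n/4}$.

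**Key words** alternating direction method, linear variational inequality, lower bound, tournament, Pfaffian

## 0 Introduction

Let $H\in\mathbf R^{n\times n}$ be positive semidefinite, but not necessarily symmetric, and let $S=\{x\in K\mid Ax=b\}$ with $K=\mathbf R^n_+$. The problem studied here is to find $x^*\in S$ with
$$(x-x^*)^T(Hx^*+c)\ge0\quad\forall x\in S. \tag{1}$$
In terms of $u=(x,y)$, where $y$ is a multiplier for the equations, it reads
$$(u-u^*)^TF(u^*)\ge0\quad\forall u\in\Omega,\qquad F(u)=\begin{pmatrix}Hx+c-A^Ty\\ Ax-b\end{pmatrix}, \tag{2}$$
with $u^*\in\Omega=\{(x,y)\mid x\in K\}$.

Following He and Zhou [2] and Han and Lo [3], Pu [1] gave a globally convergent method for (2) that uses only matrix-vector products and projections onto $K$. Its efficiency was illustrated with Murty's matrix, which is known for forcing Lemke's method to take exponentially many pivots [4]. That test problem belongs to the family
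$$H=\mathbf 1\mathbf 1^T+T,\qquad c=-\mathbf 1,\qquad A=\mathbf 1^T,\qquad b=1. \tag{3}$$
Here $\mathbf 1$ is the vector of ones and $T$ is a *tournament matrix*, that is, a skew-symmetric matrix with off-diagonal entries $\pm1$. Murty's matrix has $T_{ij}=1$ for all $i<j$. The other members arise by exchanging some pairs $H_{ij},H_{ji}$. The solution is the optimal strategy of the game $T$, which is unique [5, 6]. We ask how good a convergence guarantee can be on this family.

Methods of this type have sublinear complexity bounds [7], and linear rates that depend on an error bound constant [8]. Slow examples are usually made by putting a small real parameter into the data, as in [9], and (3) has no such parameter. For related methods, polynomial bounds are known for totally unimodular linear programs [10] and for randomly perturbed games [11].

The closest lower bounds concern conditioning. Alon and Vũ [12] showed that the inverse of a $\pm1$ matrix can have entries of size $n^{(1/2+o(1))n}$. Hansen et al. [13] constructed win-lose games whose optimal strategies use probabilities $n^{-\Omega(n)}$, and Fisher and Ryan [14] gave bounds on such probabilities for tournaments. These results do not determine the iteration count on (3).

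In this paper we show that the worst-case count from the origin is $((1+o(1))n)^{n/2}$, far more than the $2^n$ possible supports of a solution. For the upper bound we estimate Pfaffians instead of determinants, which halves the exponent given by Cramer's rule. For the lower bound we construct tournaments that attain this estimate up to a subexponential factor, and we prove that the iterates must enter a slow rotation around the solution.

## 1 The Algorithm and the Test Problems

**Algorithm** [1]. Fix $0<\tau<2$ and $\nu>1$. Put $\mu=\nu\|H+A^TA\|$ and $B=\mu I-H-A^TA$. Given $u^k\in\Omega$, compute
$$\bar x^k=P_K\big[\tfrac1\mu(Bx^k-c+A^Ty^k+A^Tb)\big],\qquad \bar y^k=y^k-(A\bar x^k-b),$$
$$d^k=\begin{pmatrix}B(x^k-\bar x^k)\\ A\bar x^k-b\end{pmatrix},\qquad t_k=\tau\frac{(u^k-\bar u^k)^Td^k}{\|d^k\|^2},\qquad u^{k+1}=P_\Omega[u^k-t_kd^k].$$

If $d^k=0$, then $u^k$ is a solution and we put $t_k=1$. The experiments in [1] use $\nu=30$.

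We need only the following properties. Fix $\tau\in(0,2)$ and a polynomially bounded $\Lambda=\Lambda(n)\ge1$. Call $\{u^k\}\subset\Omega$ a *contraction sequence* if there are $\bar u^k\in\Omega$, $s^k\ge0$ and $t_k\in[1/\Lambda,\Lambda]$ with
$$d^k=F(\bar u^k)-(s^k,0),\qquad (s^k)^T\bar x^k=0,\qquad u^{k+1}=P_\Omega[u^k-t_kd^k], \tag{4}$$
$$\|u^k-\bar u^k\|\le\Lambda\|d^k\|,\qquad t_k\|d^k\|^2\le\tau(u^k-\bar u^k)^Td^k. \tag{5}$$
This is a version of the usual separation framework [8, 15]. Throughout, $n\ge2$, and implied constants depend only on $\tau$ and the polynomial bound for $\Lambda$.

On (3) the algorithm generates a contraction sequence. Indeed, (4) is the optimality condition for the projection defining $\bar x^k$. Since $2n\le\|H+A^TA\|\le3n$, we have $e^TBe\ge2(\nu-1)n\|e\|^2$ for all $e$, and $\|B\|\le3(\nu+1)n$. This gives (5) and the bounds on $t_k$ with $\Lambda=O(n)$. The exact proximal point method for (2) with parameters $t_k\in[1/\Lambda,\Lambda]$ is another example, with $\bar u^k=u^{k+1}$ and $\tau=1$.

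The first lemma extends the inequality of [1, Theorem 1] to approximate solutions. Put $\gamma=(2/\tau-1)/\Lambda^2$.

**Lemma 1** Let $v\in\Omega$ and $\omega\ge0$ satisfy $(u-v)^TF(v)\ge-\omega\|u-v\|$ for all $u\in\Omega$. Then every contraction sequence satisfies
$$\|u^{k+1}-v\|^2\le\|u^k-v\|^2-\gamma\|d^k\|^2+2\Lambda\omega\|\bar u^k-v\|. \tag{6}$$

**Proof** By (4) and the monotonicity of $F$,
$$(\bar u^k-v)^Td^k\ge(\bar u^k-v)^TF(\bar u^k)\ge-\omega\|\bar u^k-v\|.$$
Expand the right side of $\|u^{k+1}-v\|^2\le\|u^k-t_kd^k-v\|^2$, and use this inequality and (5). ∎

A *weighted tournament matrix* is a skew-symmetric matrix whose off-diagonal entries are odd integers. We use the following standard facts about such a matrix $M$ of order $m$. The parity argument is the one behind the uniqueness theorem of [5, 6].

* If $m$ is even, the Pfaffian $\operatorname{Pf}M$ is a sum of $(m-1)!!$ odd numbers, so it is odd. Also $\det M=(\operatorname{Pf}M)^2$. For $i\ne j$, $(M^{-1})_{ij}=\pm\operatorname{Pf}M'/\operatorname{Pf}M$, where $M'$ omits the indices $i,j$.
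* If $m$ is odd, the kernel of $M$ is spanned by a vector of signed Pfaffians of the principal submatrices of order $m-1$. All its entries are odd.

The empty matrix has Pfaffian 1. We write $M_J$ for the principal submatrix on an index set $J$.

## 2 Rate of Global Convergence

Let $\Delta(T)$ be the largest absolute Pfaffian of a principal submatrix of the tournament matrix
$$\hat T=\begin{pmatrix}T&-\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}.$$
Hadamard's inequality gives $\Delta(T)\le n^{(n+1)/4}$. For Murty's matrix, moving the last index to the front makes all entries of $\hat T$ above the diagonal equal to 1, so $\Delta(T)=1$. An exchange alters each Pfaffian by at most twice a smaller one. Hence $\Delta(T)\le3^j$ after $j$ exchanges.

**Lemma 2** Problem (2)–(3) has a unique solution $u^*=(x^*,0)$, and the positive entries of $x^*$ are at least $1/\Delta(T)$. If $\bar u\in\Omega$, $s\ge0$, $s^T\bar x=0$ and $d=F(\bar u)-(s,0)$, then
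$$\min\{1,\|\bar u-u^*\|\}\le2(n+1)^2\Delta(T)\|d\|. \tag{7}$$

**Proof** Put $\Delta=\Delta(T)$ and $\eta=2\|d\|$. We may assume $(n+1)^2\Delta\eta<1$. The last entry of $d$ is $\mathbf 1^T\bar x-1$, so
$$\hat T\bar u=e_{n+1}+(s,0)+g,\qquad\|g\|_\infty\le\eta.$$
Let $J$ consist of $n+1$ and the support of $\bar x$. Then $\hat T_J\bar u_J=e_{n+1}+g_J$. If $|J|$ were odd, the Pfaffian kernel vector $z$ of $\hat T_J$ would give
$$1\le|z_{n+1}|=|z^Tg_J|\le(n+1)\Delta\eta<1.$$
Thus $|J|$ is even.

Put $p=|\operatorname{Pf}\hat T_J|\le\Delta$, and let $v$ be $\hat T_J^{-1}e_{n+1}$ extended by zeros. Then $pv$ is integral and
$$\|\bar u-v\|_\infty\le(n+1)\Delta\eta/p. \tag{8}$$
It follows that $v_i>-1/p$ for $i\le n$. For $i\notin J$,
$$(\hat Tv)_i\ge-\eta-n(n+1)\Delta\eta/p>-1/p.$$
All these numbers are multiples of $1/p$, so they are nonnegative. Hence $v$ solves (2).

Taking $d=0$ shows that every solution is one of the finitely many vectors $v$. The solution set is convex, and it is nonempty because $S$ is a polytope. So it is a single point $u^*$, and $pu^*$ is integral. Complementarity and $x^TTx=0$ give $y^*=0$. Finally, (8) implies (7). ∎

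**Theorem 1** For every problem (3) and $0<\varepsilon<1$, a contraction sequence satisfies $\|u^k-u^*\|\le\varepsilon$ after at most
$$n^{O(1)}\Delta(T)^2\big(1+\|u^0\|^2+\ln(1/\varepsilon)\big)$$
iterations. Here $\Delta(T)^2\le n^{(n+1)/2}$, and $\Delta(T)^2\le9^j$ if $H$ differs from Murty's matrix by $j$ exchanges.

**Proof** Put $r_k=\|u^k-u^*\|$ and $\theta=\gamma/(2(n+1)^2\Delta(T)+\Lambda)^2$. Apply (6) with $v=u^*$ and $\omega=0$. By (5) and (7),
$$r_{k+1}^2\le r_k^2-\theta\min\{1,r_k^2\}.$$
So $r_k\le1$ after $\lceil r_0^2/\theta\rceil$ iterations, and $r_k\le\varepsilon$ after $\lceil2\theta^{-1}\ln(1/\varepsilon)\rceil$ more. ∎

## 3 The New Test Problem

From now on $n$ is large. The letter $\Gamma$ denotes a factor $e^{Cn/\ln n}$, where the constant $C$ may change between occurrences.

By the prime number theorem for progressions, with the classical error term [16, Ch. 20], there is an integer $q$ such that $q-1$ is a prime congruent to 3 modulo 4 and
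$$n-2n/\ln^2n\le q\le n-n/\ln^2n.$$
Then $q^{q/4}\ge n^{n/4}/\Gamma$. Put $h=\lceil q^{9/10}\rceil$. We start from a tournament of order $q$ with a nearly maximal Pfaffian. By adding $O(h\ln q)$ indices we turn this Pfaffian into an entry of an inverse matrix.

We use the skew normal form [17, Ch. IV]. For a nonsingular skew-symmetric integer matrix $T_0$ of order $q$, there are a basis $a_1,a_1',\dots,a_{q/2},a_{q/2}'$ of $\mathbf Z^q$ and positive integers $D_i$ with $D_{i+1}\mid D_i$ such that
$$a_i^TT_0a_j'=D_i\delta_{ij},\qquad a_i^TT_0a_j=(a_i')^TT_0a_j'=0.$$
The product of the $D_i$ is $|\operatorname{Pf}T_0|$.

The next proof bounds the rank modulo all primes at once, as is done in the study of random cokernels [18].

**Lemma 3** There is a tournament matrix $T_0$ of order $q$ with $|\operatorname{Pf}T_0|\ge n^{n/4}/\Gamma$ and $D_i=1$ for $i>h$.

**Proof** Paley's construction [19] gives a tournament matrix $C_0$ with $C_0^TC_0=(q-1)I$. Obtain $T_0$ by changing the signs of each mirror pair independently with probability $\delta=q^{-2/3}$. By Chernoff's bound, with probability tending to one no row has more than $2q^{1/3}$ changes. Then $\|T_0-C_0\|\le4q^{1/3}$, and
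$$|\operatorname{Pf}T_0|\ge(\sqrt{q-1}-4q^{1/3})^{q/2}=q^{q/4}e^{-O(q^{5/6})}.$$

If $D_{h+1}>1$, then $T_0$ has rank at most $q-2h$ modulo some odd prime $p\le q^{q/4}$. Fix $p$, and let $J$ index a row basis modulo $p$. By skew-symmetry it also indexes a column basis, so $(T_0)_J$ is invertible modulo $p$ and its Schur complement vanishes. The entries with both indices outside $J$ are therefore determined modulo $p$ by the other entries.

For a fixed $J$ this has probability at most $(1-\delta)^{\binom{2h}2}\le e^{-\delta h^2}$, because $1\not\equiv-1\pmod p$. Summing over $J$ and $p$ gives
$$\Pr(D_{h+1}>1)\le2^qq^{q/4}\exp(-q^{17/15})\to0.\qquad∎$$

We now enlarge $T_0$ by a form of lattice gluing (see [20, Ch. 4]), keeping the new entries small.

**Lemma 4** There is a weighted tournament matrix $M_0$ of order $q+2h$ with leading block $T_0$, entries of size $n^{O(1)}$, and $\|M_0^{-1}\|\ge n^{n/4}/\Gamma$.

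**Proof** Let the columns of $Z$ be the entrywise fractional parts of
$$a_1/D_1,\ a_1'/D_1,\ \dots,\ a_h/D_h,\ a_h'/D_h.$$
The vectors $T_0a_i/D_i$ and $T_0a_i'/D_i$ have integer inner products with a basis of $\mathbf Z^q$. Hence $T_0Z$ is integral. Modulo integers, the only nonzero entries of $Z^TT_0Z$ above the diagonal are the numbers $1/D_i$ in positions $(2i-1,2i)$.

Let $Y$ be the skew-symmetric tridiagonal matrix with superdiagonal
$$1/D_1,\ 1,\ 1/D_2,\ 1,\ \dots,\ 1,\ 1/D_h.$$
Then
$$W=\begin{pmatrix}T_0&T_0Z\\ Z^TT_0&Z^TT_0Z-Y\end{pmatrix}$$
is skew-symmetric and integral, with entries of size at most $q^2+1$. The Schur complement of $T_0$ is $-Y$, and $\operatorname{Pf}Y=1/|\operatorname{Pf}T_0|$. So $\det W=1$. Deleting the first and last indices of $Y$ leaves a matrix with Pfaffian 1. Therefore $Y^{-1}$, and with it $W^{-1}$, has an entry $\pm\operatorname{Pf}T_0$.

It remains to make the entries odd. Over $\mathbf F_2$, compare $W$ with the matrix $O$ that has zero diagonal and ones elsewhere. Both are nondegenerate alternating forms. They agree and are nondegenerate on the first $q$ coordinates. The two orthogonal complements of this subspace are nondegenerate alternating spaces of equal dimension, so they are isometric.

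Thus $U^TWU\equiv O\pmod2$ for a 0–1 matrix $U$ whose first $q$ columns are those of the identity. Take $M_0=U^TWU$. Since $W^{-1}=UM_0^{-1}U^T$ and $\|U\|\le n$, the lemma follows. ∎

The weights can be removed at logarithmic cost per row.

**Lemma 5** Let $M$ be a weighted tournament matrix of order $q+g$, with entries of size at most $2^\ell$, whose leading block of order $q$ is a tournament matrix. There are a tournament matrix $T$ of order $q+g(2\ell+1)$ and an integer matrix $L$, with entries of size at most $2^{2\ell+1}$, such that for every $x$ the vector $Lx$ begins with $x$ and
$$TLx=(Mx,0).$$

**Proof** Give each index $i$ the group $G_{i0}=\{i\}$. For $i>q$ add groups $G_{ij}=\{i_j^+,i_j^-\}$, $1\le j\le\ell$.

For $i\ne i'$, give all entries from $G_{ij}$ to $G_{i'j'}$ one sign $\epsilon_{jj'}$, chosen so that
$$\sum_{j,j'}2^{j+j'}\epsilon_{jj'}=M_{ii'}. \tag{9}$$
This is possible because the numbers $2^{j+j'}$ include every power of two up to their maximum, and their total is odd and at least $|M_{ii'}|$.

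Among the groups belonging to one index $i$, put
$$T_{i_j^+,i_j^-}=1,\qquad T_{i_j^\pm,v}=\mp1\quad(v\in G_{i,j-1}),\qquad T_{i_j^\pm,v}=1\quad(v\in G_{ij'},\ j'\le j-2),$$
and complete $T$ by skew-symmetry. If $m_{ij}$ is the sum of a vector $w$ over $G_{ij}$, then
$$(Tw)_{i_j^+}-(Tw)_{i_j^-}=m_{ij}-2m_{i,j-1}. \tag{10}$$

Given $x$, put $w_i=x_i$ and $w_{i_j^\pm}=2^{j-1}x_i\pm f_{ij}$. Then $m_{ij}=2^jx_i$, so (10) vanishes. Moreover
$$(Tw)_{i_j^+}=-f_{ij}+2f_{i,j+1}+\lambda_{ij}(x),\qquad f_{i,\ell+1}=0,$$
where $\lambda_{ij}$ is a linear form with integer coefficients of size at most $2^{\ell+1}$. Choose $f_{i\ell},\dots,f_{i1}$ in turn to make these expressions zero. This defines $w=Lx$, with the stated bound on $L$, and $Tw$ vanishes at all new indices.

Finally fix an old index $i$. Let $w'$ equal 1 at $i$, $2^{j-1}$ at $i_j^\pm$, and 0 elsewhere. Then $(Tw)_i=(w')^TTw$. By (9), the groups of the other indices contribute $(Mx)_i$. On the groups of $i$, the vector $w$ is $x_iw'$ plus a combination of the vectors $e_{i_j^+}-e_{i_j^-}$. This part contributes zero, by skew-symmetry and by (10) applied to $w'$. ∎

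We shall use three operations on tournament matrices of order at most $n$.

* *Switching* negates some rows and the corresponding columns. It preserves singular values. In odd order it can make a kernel vector positive, and that vector, normalized, is $x^*$.
* *Padding* adds indices $j$ with $T_{ji}=1$ for all old $i$, and arbitrary signs among the new indices. It extends $x^*$ by zeros.
* *Substitution* replaces an index $i$ by a tournament matrix $R$ of odd order with $R\kappa=0$ and $\mathbf 1^T\kappa=1$. Each new index inherits the entries of $i$ towards the remaining indices. For a vector $v$, let $v'$ be obtained by replacing $v_i$ with $v_i\kappa$. The new product $T'v'$ is $Tv$ with its $i$th entry repeated. So $\|T'v'\|/\|v'\|\le n\|Tv\|/\|v\|$.

In every odd order there is a *regular* tournament matrix, meaning one with zero row sums. For it $\kappa$ is constant.

**Theorem 2** For large even $n$, the least singular value, minimized over tournament matrices of order $n$, lies between $n^{-n/4-1}$ and $n^{-n/4}e^{O(n/\ln n)}$. For all large $n$, the same holds for the least positive entry of $x^*$, minimized over the problems (3).

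**Proof** The lower bounds follow from the Pfaffian formula for the inverse with Hadamard's inequality, and from Lemma 2.

Apply Lemma 5 to $M_0$ with $\ell=O(\ln n)$. The resulting matrix has even order $q+O(h\ln n)\le n$, and its inverse contains $M_0^{-1}$. Substituting a regular tournament for one index raises the order to the even number $n$. This proves the first claim.

Now border such a matrix $T$ by a column $a$ of signs and the row $-a^T$. Choose $a$ to match the signs in a row of $T^{-1}$ that contains its largest entry. The kernel vector $(-T^{-1}a,1)$ then has an entry of size at least $n^{n/4}/\Gamma$. Switching proves the second claim in odd order, and padding gives even order. ∎

A small singular value alone does not make the method slow from a prescribed starting point. The rotation that it creates needs room inside the simplex, and the iterates must arrive away from its centre. Parts (c) and (d) below provide these two properties.

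**Lemma 6** There are a tournament matrix $T$ of order $n$, an index set $I$ of odd size with $T_{ji}=1$ for $j\notin I$ and $i\in I$, and a three-dimensional space $V$ of vectors supported on $I$, with the following properties. Here $\omega=n^{-n/4}e^{Cn/\ln n}$ for an absolute constant $C$.

(a) $\|T_Iv\|\le\omega\|v\|$ for $v\in V$.

(b) $x^*\in V$, $T_Ix^*=0$, and $x_i^*\ge n^{-O(1)}$ for $i\in I$.

(c) $|v_i|\le5000\|v\|\,x_i^*$ for $v\in V$ and $i\in I$.

(d) Some $\tilde x\in V\cap S$ has $\|\tilde x\|\le1/80$ and $\|\tilde x-x^*\|\ge1/20$.

**Proof** The singular values of $M_0$ come in pairs, so $M_0$ has norm at most $\Gamma n^{-n/4}$ on some plane. Let $E$ be the identity matrix with the column $-\mathbf 1$ appended. Then $M=E^TM_0E$ is a weighted tournament matrix, because the row sums of $M_0$ are odd. It has $M\mathbf 1=0$, and it has norm at most $\Gamma n^{-n/4}$ on the preimage of that plane under $E$.

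Apply Lemma 5 to $M$. We obtain a tournament matrix $T_1$ of odd order $q+O(h\ln n)$, with norm at most $\Gamma n^{-n/4}$ on a three-dimensional space $V_1$. This space contains the integer kernel vector $z=L\mathbf 1$. No entry of $z$ vanishes, so $1\le|z_i|\le n^{O(1)}$.

*Choice of three indices.* The functionals $\phi_i(v)=v_i/z_i$ span the dual of $V_1$ and lie in the affine plane $\phi(z)=1$. Their convex hull is a polygon. Number the indices so that $\phi_1,\phi_2,\phi_3$ are vertices spanning a triangle of largest area. Barycentric coordinates are ratios of signed areas, so
$$|\phi_i(v)|\le|\phi_1(v)|+|\phi_2(v)|+|\phi_3(v)|\quad\text{for all }i. \tag{11}$$
A supporting line at the vertex $\phi_1$ gives a nonzero $\tilde v\in V_1$ with $\phi_1(\tilde v)=0$ and $\phi_i(\tilde v)\ge0$ for all $i$.

*Making these indices heavy.* On the indices $-\ell,\dots,\ell$, take the matrix with entries $\operatorname{sign}(j-i)$ and negate its antidiagonal. It annihilates the vector with entry 1 at 0 and entries $3^{j-1}$ at $\pm j$. Switching the negative indices gives a matrix $R_\ell$ whose kernel vector satisfies
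$$\mathbf 1^T\kappa=1,\qquad\|\kappa\|_1=3^\ell,\qquad\|\kappa\|^2=(9^\ell+3)/4.$$
Let $R_\ell'$ be a regular tournament matrix of order $81^2$ with $R_\ell$ substituted for every index. Its kernel vector consists of $81^2$ copies of $\kappa/81^2$.

Put $\Theta=n\|z\|_1$. For $i=1,2,3$ choose $\ell_i=O(\ln n)$ with $\Theta\le3^{\ell_i}|z_i|<3\Theta$. Substitute $R_{\ell_1},R'_{\ell_2},R'_{\ell_3}$ for the indices $1,2,3$. Switch so that the image of $z$ is positive, call the resulting index set $I$, and pad to order $n$. Let $V$ be the image of $V_1$. Then $x^*$ is the normalized image of $z$, and (a) and (b) hold.

*Verification of (c) and (d).* Each of the three substituted blocks carries at least $1/10$ of the sum of $x^*$. So the Euclidean norm of $x^*$ is at least $1/20$ on the first block and at least $1/1620$ on each of the other two. For $v\in V$, the ratio $v_i/x_i^*$ is constant on each block, and hence has size at most $1620\|v\|$ there. Now (11) gives (c).

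Let $\tilde x\in S$ be the normalized image of $\tilde v$. It vanishes on the first block, so $\|\tilde x-x^*\|\ge1/20$. Each of its entries in the other two blocks occurs at least $81^2$ times, so its norm on their union is at most $1/81$. By (11), its sum outside the blocks is at most $2\|z\|_1/\Theta=2/n$. This proves (d). ∎

## 4 The Lower Bound

We can now prove the main result.

**Theorem 3** For all sufficiently large $n$, consider (3) with the matrix $T$ of Lemma 6. Every contraction sequence with $\|u^0\|\le1/80$ satisfies
$$\|x^k-x^*\|>10^{-5}\qquad\text{for all }k\le n^{n/2}e^{-O(n/\ln n)}.$$

**Proof** Keep $\omega$ fixed as in Lemma 6. Note that $\Gamma\omega$ tends to zero faster than every power of $1/n$. Let $\Pi=(V\cap S)\times\{0\}$. For $v=(x,0)\in\Pi$ we have $F(v)=(Tx,0)$. The vector $Tx$ equals 1 outside $I$ and has norm at most $\omega$ on $I$. So (6) holds for every $v\in\Pi$.

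Lemma 1 with $v=u^*$ and no error term gives $\|u^k-u^*\|\le2$ and $\gamma\|d^k\|^2\le4$. Hence $\|\bar u^k\|\le n^{O(1)}$.

*Step 1: a spectral gap.* Let $m=|I|$, and let
$$0=\sigma_1<\sigma_2=\sigma_3\le\sigma_4=\sigma_5\le\dots\le\sigma_m$$
be the singular values of $T_I$. The product $\sigma_2\cdots\sigma_m$ is the sum of the principal minors of order $m-1$, so it is at least 1. Since $\sum\sigma_i^2\le m^2$, the arithmetic-geometric mean inequality gives
$$\sigma_6\cdots\sigma_m\le\big(m^2/(m-5)\big)^{(m-5)/2}\le n^{n/2}.$$
By (a), $\sigma_3\le\omega$. Therefore $\sigma_4\ge1/(\omega n^{n/4})\ge1/\Gamma$. Applying the minimax principle to $V+\mathbf Rw$, we get
$$\|T_Iw\|\ge(\sigma_4-\omega)\|w\|\ge\|w\|/\Gamma\qquad(w\in\mathbf R^I,\ w\perp V). \tag{12}$$

*Step 2: an error bound for $\Pi$.* Omit the superscript $k$. By (4) and monotonicity,
$$(\bar u-u^*)^Td\ge(\bar u-u^*)^TF(u^*)+s^Tx^*=\sum_{j\notin I}\bar x_j+s^Tx^*.$$
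By (b), both $\sum_{j\notin I}\bar x_j$ and $\|s_I\|$ are at most $n^{O(1)}\|d\|$. Also $|\mathbf 1^T\bar x-1|\le\|d\|$. The rows of (4) in $I$ now give
$$\|T_I\bar x_I-\bar y\mathbf 1\|\le n^{O(1)}\|d\|.$$
Taking the inner product with $x^*$ bounds $|\bar y|$, and hence $\|T_I\bar x_I\|$, by $n^{O(1)}\|d\|$.

Write $\bar x_I=v+w$ with $v\in V$ and $w\perp V$. By (a) and (12), $\|w\|\le\Gamma(\|d\|+\omega)$. The vector
$$v'=v+\frac{\|w\|}{\min_{i\in I}x_i^*}\,x^*\in V$$
is nonnegative, so its distance from $V\cap S$ is at most $|\mathbf 1^Tv'-1|$. Combining these estimates with (5), we obtain
$$\delta_k:=\operatorname{dist}(u^k,\Pi)\le\Gamma_0(\|d^k\|+\omega) \tag{13}$$
for a fixed $\Gamma_0$ with $\Lambda\le\Gamma_0\le\Gamma$.

*Step 3: the iterates approach $\Pi$ far from the solution.* Apply (6) at the point $v\in\Pi$ nearest to $u^k$. By (5) and (13), $\|\bar u^k-v\|\le2\Gamma_0(\|d^k\|+\omega)$. Young's inequality gives
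$$\delta_{k+1}^2\le\delta_k^2-\frac\gamma2\big(\|d^k\|^2+\omega^2\big)+\Gamma\omega^2\le\Big(1-\frac\gamma{4\Gamma_0^2}\Big)\delta_k^2+\Gamma\omega^2.$$
Since $\ln(1/\omega)\le n\ln n$, there is $k_0\le\Gamma$ with $\delta_k\le\Gamma\omega$ for all $k\ge k_0$. The first inequality then bounds $\|d^k\|$ as well. Thus
$$\delta_k,\quad\|d^k\|,\quad\|u^k-\bar u^k\|,\quad\|u^{k+1}-u^k\|\ \le\ \Gamma\omega\qquad(k\ge k_0). \tag{14}$$

Next sum (6) with $v=(\tilde x,0)$. By (d),
$$\|x^k-\tilde x\|^2\le(1/40)^2+k\,n^{O(1)}\omega. \tag{15}$$
Consequently $\|x^k-x^*\|\ge1/50$ for $k\le k_0$.

*Step 4: the iterates then rotate.* Let $Q$ be the orthogonal projector onto $V\cap\mathbf 1^\perp$, and put $\xi^k=Q(x^k-x^*)$. This plane contains $(V\cap S)-x^*$, so
$$\|x^k-x^*-\xi^k\|\le\delta_k. \tag{16}$$
In particular $\|\xi^{k_0}\|>10^{-4}$.

Suppose that $k\ge k_0$ and $\|\xi^k\|\le10^{-4}$. By (b) and (c),
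$$x_i^*+\xi_i^k\ge x_i^*/2\ge n^{-O(1)}\qquad(i\in I).$$
By (14) and (16), both $\bar x_i^k$ and $x_i^k-t_kd_i^k$ are positive on $I$. So $s_I^k=0$, and the projection in (4) does not affect these coordinates. Since $Q\mathbf 1=0$ and $Q$ ignores the coordinates outside $I$,
$$\xi^{k+1}=\xi^k-t_kQT\bar x^k.$$

Outside $I$ the entries of $T\xi^k$ equal $\mathbf 1^T\xi^k=0$, so $\|T\xi^k\|\le\omega$. Moreover $(\xi^k)^TTx^*=(\xi^k)^TT\xi^k=0$. Hence
$$|(\xi^k)^TT\bar x^k|=|(T\xi^k)^T(\bar x^k-x^*-\xi^k)|\le\Gamma\omega^2,$$
and therefore
$$\|\xi^{k+1}\|^2\ge\|\xi^k\|^2-\Gamma\omega^2.$$

If instead $k\ge k_0$ and $\|\xi^k\|>10^{-4}$, then (14) gives $\|\xi^{k+1}\|\ge10^{-4}-\Gamma\omega$. Counting from the last index at which the norm exceeded $10^{-4}$, we find for all $k\ge k_0$ that
$$\|x^k-x^*\|^2\ge\|\xi^k\|^2\ge(10^{-4}-\Gamma\omega)^2-k\Gamma\omega^2.$$
After enlarging $\Gamma$, the right side exceeds $10^{-10}$ for $k\le n^{n/2}/\Gamma$. ∎

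Theorems 1 and 3 together determine the worst case.

**Corollary** Fix $0<\tau<2$, $\nu>1$ and $0<\varepsilon\le10^{-5}$. Let $N(n)$ be the largest number of iterations that Pu's algorithm needs, over the problems (3), to reach $\|x^k-x^*\|\le\varepsilon$ from $u^0=0$. Then, for large $n$,
$$n^{n/2}e^{-O(n/\ln n)}\le N(n)\le n^{n/2+O(1)}.$$
In particular $N(n)^{2/n}/n\to1$.

**Remark** These bounds concern the distance to the solution. The residual $\|u^k-P_\Omega[u^k-F(u^k)]\|$ is at most $n^{O(1)}\|d^k\|$, so by Lemma 1 it falls below $10^{-6}$ within polynomially many iterations from the origin. On the problem of Lemma 6, inequality (15) shows that a residual test then stops at distance at least $1/50$ from the solution.

## 5 Conclusion

Pu's method takes polynomially many iterations on its original test problem, but $((1+o(1))n)^{n/2}$ iterations in the worst case once mirror entries may be exchanged. The same bounds hold for the exact proximal point method with parameters between $n^{-O(1)}$ and $n^{O(1)}$. So neither solving those subproblems exactly nor changing the stepsize rule within (4)–(5) can improve the estimate.

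The lower bound is asymptotic, and its first step is probabilistic. It covers the origin, which is the starting point in the caption of Table 1 of [1], and the centre of the simplex with multiplier zero. It does not cover the starting point $(1,\dots,1)$ also mentioned in [1], or methods that average or anchor their iterates. Whether the factor $e^{O(n/\ln n)}$ can be replaced by a polynomial remains open.
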